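# On the Number of Groups Selected by the Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the number of groups selected by the group lasso without any upper eigenvalue or irrepresentability condition. The bounds concern basic solutions, which always exist and include the solution whenever it is unique. For every design and every response with a suitably smooth density, we prove an inequality that converts estimation error into model size. Suppose that $s$ out of $p$ groups of dimension $m$ are non-zero, the errors are Gaussian and the restricted eigenvalue is bounded below. With the usual tuning, the inequality shows that $O\big(s\sqrt{(m+\log p)\log p}\,\big)$ groups are selected with high probability. A well-conditioned design attains this order when $s$ is even and $p$ exceeds a constant multiple of $s^2(m+\log p)$. With $\pm1$ errors, a constant fraction of all groups is selected on the same design. We also give conditions for uniqueness that allow linearly dependent groups.

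**AMS subject classifications:** Primary 62J07; secondary 62J05, 90C25.

**Keywords and phrases:** Least Squares, Group Lasso, Model Size, Restricted Eigenvalue, Uniqueness.

## 1. Introduction

The group lasso of Yuan and Lin (2006) is used because it both predicts well and discards groups of variables. The first property is well understood. If $s$ out of $p$ groups of dimension $m$ are non-zero, a restricted eigenvalue condition gives a prediction loss of order $s(m+\log p)/n$ (Lounici et al., 2011; see also Nardi and Rinaldo, 2008). Much less is known about the size of the selected model under the same condition.

The known bounds of order $s$ also require an upper bound on eigenvalues involving the irrelevant variables. See Zhang and Huang (2008), Bickel et al. (2009) and Belloni and Chernozhukov (2013) for the lasso, and Wei and Huang (2010) and Lounici et al. (2011) for groups. That requirement fails when many covariates share a common factor. Nardi and Rinaldo (2008, inequality (12)) state a bound of order $s$ whose upper eigenvalue involves only the true groups, but their proof uses the whole design.

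For the lasso there is another route. The expected model size equals the degrees of freedom (Zou et al., 2007), and Bellec and Zhang (2021) use this to obtain a bound of order $s\log p$ with no upper eigenvalue condition. For groups, the degrees of freedom also count directions inside the groups (Vaiter et al., 2012), and the same route gives only the order $s(m+\log p)$.

The purpose of this paper is to show that neither $s$ nor $s(m+\log p)$ is the right order for large groups. With Gaussian errors, a restricted eigenvalue bounded below and the usual tuning, the worst-case size of a basic solution is of order
$$s\sqrt{(m+\log p)\log p}. \tag{1}$$
The lower bound is proved for even $s$ and for $p$ above a constant multiple of $s^2(m+\log p)$. The upper bound follows from an inequality that holds for every design and does not assume a linear model. That inequality also covers the sparse-group lasso and kernel penalties. In addition, we address the problem, raised in Section 4.1 of Nardi and Rinaldo (2008), of establishing uniqueness of the solution directly.

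The main argument is a change of variables in the sample space. We dilate the fluctuations of the fitted group norms while keeping the residual fixed. This expands volume exponentially in the number of selected groups, so large models must be improbable. Exponential bounds obtained by nonlinear changes of variables have their origin in Ramer (1974), and the centered divergences that appear are of the kind studied by Bellec and Zhang (2021).

Section 2 introduces the settings and an example. Section 3 contains the inequality for arbitrary designs. Section 4.1 treats uniqueness, and Sections 4.2 and 4.3 give the two halves of (1). The proofs are in Section 5 and the Appendix.

## 2. The Settings

Let $\mathcal H$ index $p\ge2$ groups, with $n\times d_h$ design matrices $X_h$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We study the minimizers $\hat\beta$ of
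$$\frac1{2n}\|Y-X\beta\|^2+\lambda\sum_h\lambda_h\|\beta_h\|+\sum_h\Omega_h(\beta_h), \tag{2}$$
where $\lambda,\lambda_h>0$ and the $\Omega_h$ are arbitrary seminorms. The group lasso is the case $\Omega_h=0$. The selected model is $\hat{\mathcal H}=\{h:\hat\beta_h\ne0\}$.

It is convenient to set
$$A_h=X_h/\sqrt n,\quad \theta=\sqrt n\,\beta,\quad w_h=\sqrt n\,\lambda\lambda_h,\quad K_h=A_hA_h^\top,\quad m_h=\operatorname{tr}K_h .$$
Throughout we assume $\|A_h\|\le1$, which can be arranged by rescaling. The effective dimension $m_h$ is at most $d_h$, with equality when $X_h^\top X_h=nI$.

Let $D_h$ be the compact convex set with support function $\sqrt n\,\Omega_h$, and define
$$u_h(r)=A_h^\top r-\operatorname{Proj}_{D_h}(A_h^\top r),\qquad g_h(r)=\tfrac12\big(\|u_h(r)\|^2-w_h^2\big).$$
Put $C=\{r:g_h(r)\le0\text{ for all }h\}$. Each $g_h$ is convex, and its gradient $\nabla g_h=A_hu_h$ is 1-Lipschitz. Moreover,
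$$\|\nabla g_h\|\le w_h\ \text{ on }C,\qquad 0\le\langle\nabla g_h(r)-\nabla g_h(r'),r-r'\rangle\le (r-r')^\top K_h(r-r'). \tag{3}$$
For the group lasso, $\nabla g_h(r)=K_hr$.

For $y\in\mathbb R^n$, let $r=r(y)$ be the projection of $y$ on $C$, and let $\mathcal E(y)=\{h:g_h(r)=0\}$. Define
$$N(y)=\dim\operatorname{span}\{\nabla g_h(r):h\in\mathcal E(y)\},$$
$$T(y)=\Big\{t\in[0,\infty)^{\mathcal H}:\ t_h=0\text{ for }h\notin\mathcal E(y),\ \ y=r+\sum_ht_h\nabla g_h(r)\Big\}.$$
We call a solution *basic* if the vectors $X_h\hat\beta_h$, $h\in\hat{\mathcal H}$, are linearly independent. This involves one vector per selected group. It does not require the selected columns to be independent.

**Proposition 2.1.** *The solutions of (2) are exactly those given by $\hat\theta_h=t_hu_h(r(Y))$ with $t\in T(Y)$, and then $t_h=\|\hat\theta_h\|/w_h$. A basic solution exists, and every basic solution has $|\hat{\mathcal H}|\le N(Y)$. If $N(Y)=|\mathcal E(Y)|$, the solution is unique.*

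For the group lasso this description is known; see Roth and Fischer (2008), Zhou and Min (2017) and Mishkin and Pilanci (2023). Some restriction on the solution is needed to bound its size, since a coefficient can be shared among any number of copies of a group.

### 2.1. Example: Orthogonal Designs

The order (1) already appears in the simplest case. Let $X^\top X=nI$, $d_h=m$, $w_h=w$ and $\Omega_h=0$, with standard Gaussian errors. The estimator is then block soft thresholding. As the norms of the $s$ true blocks tend to infinity, the risk of $\hat\theta$ tends to
$$s(m+w^2)+(p-s)\,\mathbb E(\chi_m-w)_+^2 .$$
The minimizer $w_*$ of this expression solves $sw_*=(p-s)\mathbb E(\chi_m-w_*)_+$.

Suppose that $s(\sqrt m+\sqrt{\log p})\le\sqrt p$ and that $p$ is large. Then $w_*\ge\sqrt m+c\sqrt{\log p}$ for a small universal $c>0$. Otherwise the left side of the equation would be at most $\sqrt p$, while Lemma 6.2(b) would make the right side at least $p^{2/3}$. By Lemma 6.2(a), the expected number of false groups is
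$$(p-s)\,\mathbb P(\chi_m>w_*)\ \ge\ sw_*(w_*-\sqrt m)\ \ge\ c^2s\sqrt{(m+\log p)\log p}.$$
Here a larger $w$ would remove the false groups. Section 4.3 shows that this remedy can fail for correlated designs.

## 3. Arbitrary Designs

In this section the design and the tuning parameters are arbitrary and non-random. Our only assumption concerns the law of the response:

**(D)** $Y$ has a positive, continuously differentiable density $f$, and $\log f(y)+\|y\|^2/(2\sigma^2)$ is convex.

Condition (D) holds for $Y\sim N(\mu,\sigma^2I)$ with any $\mu$. It remains true if an arbitrary independent vector is added to $Y$, because mixtures of log-convex functions are log-convex. It also holds, for a suitable $\sigma$, when the errors are independent logistic or Student variables.

**Theorem 3.1.** *Assume (D). Fix $x>0$, $B>0$ and numbers $b_h\ge0$, and set*
$$L=\log(2p)+x,\qquad\gamma_h=\max\Big\{1,\ \frac{\sigma\sqrt{m_h}}{w_h},\ \frac{\sigma\sqrt L}{w_h}\Big\}.$$
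*With probability at least $1-2e^{-x}$, the following holds. If some solution of (2) satisfies*
$$\frac{\sqrt n}{\sigma}\sum_h\gamma_h\,\big|\,\|\hat\beta_h\|-b_h\big|\le B, \tag{4}$$
*then every basic solution satisfies*
$$|\hat{\mathcal H}|\le N(Y)\le 8B\sqrt L+2x .$$

**Remarks.**

1. When $w_h\ge\sigma\max\{\sqrt{m_h},\sqrt L\}$, as for the usual tuning, $\gamma_h=1$. With $b_h=\|\beta_h^0\|$, the left side of (4) is then at most $\sqrt n\sum_h\|\hat\beta_h-\beta^0_h\|/\sigma$. Any bound on this estimation error thus becomes a bound on the model size, and the conversion factor does not depend on the group dimensions.

2. Taking $\Omega_h$ proportional to the $\ell_1$ norm gives the sparse-group lasso of Simon et al. (2013). Non-orthonormal blocks cover multiple kernel learning (Bach, 2008) and the sparsity–smoothness penalty of Meier et al. (2009). In the latter case $m_h$ is the trace of a smoothing matrix, and it may be far smaller than $d_h$.

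3. If the tuning parameters are chosen from a fixed list of $G$ candidates by any data-dependent rule, a union bound gives the same conclusion with $x$ replaced by $x+\log G$ in $L$ and in the size bound.

4. The proof uses only convexity of the $g_h$, the 1-Lipschitz property of their gradients, and (3). It therefore bounds the rank of the active constraints when $Y$ is projected on any intersection of sets with these properties.

## 4. The Group Lasso

From now on $\Omega_h=0$ in all statements.

### 4.1. Uniqueness of the Solution

A unique solution is basic, so uniqueness removes the qualification from our bounds. For the lasso, uniqueness is governed by linear relations among the columns (Osborne et al., 2000; Tibshirani, 2013). For large groups it suffices to exclude low-rank combinations of the matrices $K_h$:

**(U($k$))** Every linear combination of at most $k+1$ of the $K_h$, with coefficients not all zero, has rank larger than $2k$.

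**Proposition 4.1.**

*(i) For every design and Lebesgue-almost every weight vector $(\lambda_h)$, the solution is unique for all $Y$ and all $\lambda>0$.*

*(ii) Let the weights be arbitrary and let $Y$ have a density. Under (U($k$)), the solution is almost surely unique on the event $\{N(Y)\le k\}$. Under (U($p-1$)), it is almost surely unique.*

*(iii) Condition (U($p-1$)) holds if the smallest eigenvalue of the $p\times p$ matrix $(\operatorname{tr}K_hK_{h'})$ is at least $2p^2$.*

**Remark.** Suppose that the groups are orthonormal of dimension $m$ and that $\operatorname{tr}K_hK_{h'}=\varrho m$ for $h\neq h'$. Then (iii) requires only $(1-\varrho)m\ge2p^2$, whatever the linear dependence among the groups. The link between pointwise dependence and low-rank combinations is familiar from the theory of locally linearly dependent operators (Brešar and Šemrl, 1999).

### 4.2. Upper Bounds on the Model Size

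Let $\mathcal H_0=\{h:\beta_h^0\ne0\}$, $s=|\mathcal H_0|\ge1$ and $w_{\min}=\min_hw_h$. We use the following assumptions:

**(N)** $Y=X\beta^0+\epsilon$ with $\epsilon\sim N(0,\sigma^2I)$.

**(RE)** For some $\kappa>0$, we have $\|A\theta\|\ge\kappa\|\theta_{\mathcal H_0}\|$ whenever $\sum_{h\notin\mathcal H_0}w_h\|\theta_h\|\le3\sum_{h\in\mathcal H_0}w_h\|\theta_h\|$.

Condition (RE) is the condition RE$(s,3)$ of Nardi and Rinaldo (2008), imposed only at the true support.

**Theorem 4.2.** *Assume (N). Let $x>0$, $L=\log(2p)+x$ and $w_h\ge2\sigma(\sqrt{m_h}+\sqrt{2L})$ for all $h$. For every design, with probability at least $1-3e^{-x}$, every basic solution satisfies*
$$|\hat{\mathcal H}|\le\frac{24\sqrt{nL}}{\sigma w_{\min}}\sum_hw_h\|\beta^0_h\|+2x. \tag{5}$$
*If (RE) also holds, then with probability at least $1-3e^{-x}$ every basic solution satisfies*
$$|\hat{\mathcal H}|\le\frac{32\sqrt L}{\kappa^2\sigma w_{\min}}\sum_{h\in\mathcal H_0}w_h^2+2x. \tag{6}$$

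**Remark.** For $m_h=m$ and the smallest admissible weights, (6) reads
$$|\hat{\mathcal H}|\le64\kappa^{-2}s\big(\sqrt{mL}+\sqrt2\,L\big)+2x.$$
For $x=\log p$ and $\kappa$ bounded below, this is of order (1). When $m=1$ it recovers the order $s\log p$ of Bellec and Zhang (2021).

### 4.3. A Matching Lower Bound

**Theorem 4.3.** *There are universal constants $c>0$ and $p_0$ with the following property. Let $m\ge1$, $p\ge p_0$, let $s$ be even with $2\le s\le\sqrt p$, and let $n\ge pm+s/2$. There are a design with $p$ orthonormal groups of dimension $m$ and a set $\mathcal H_0$ of size $s$ such that*
$$\tfrac1nX^\top X\succeq\tfrac1{18}I,\qquad\tfrac1nX_{\mathcal H_0}^\top X_{\mathcal H_0}=I,$$
*and such that the following holds. Take any common weight $w_h=w>0$, put $\bar w=\max\{w,\sigma\sqrt m,\sigma\sqrt{\log p}\}$, and suppose that $s\bar w\le\sigma\sqrt p$. Assume (N) with $\sqrt n\,\beta_h^0=(b,0,\dots,0)$ for $h\in\mathcal H_0$, where $b\ge32\bar w$. Then, with probability at least $3/4$, the unique solution satisfies*
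$$|\hat{\mathcal H}\setminus\mathcal H_0|\ge c\,s\,\frac{\bar w}{\sigma}\sqrt{\log p}.$$

**Remarks.**

1. In this range, (6) has the correct dependence on $s$, $m$, $p$ and $w$. The design does not depend on $w$, so no fixed tuning in the stated range avoids the order (1). We do not claim that the dependence of (6) on $\kappa$, or on unequal weights, is optimal.

2. Inequality (12) of Nardi and Rinaldo (2008) would give $|\hat{\mathcal H}|=O(s)$ here, so it is false as printed. Its upper eigenvalue must be that of the full Gram matrix, as in its proof. On this design that eigenvalue is of order $p/s$.

3. Least squares refitting can be harmful. In the construction, each false group has $m-1$ columns orthogonal to all other columns, and refitting reproduces the noise in those directions. If $m$ exceeds a large multiple of $\log p$, this costs at least $\sigma^2m/(2n)$ per selected false group, with high probability. With the usual tuning, the refitted loss then exceeds that of the group lasso by a factor of order at least $\sqrt{m\log p}$.

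4. Sub-Gaussian tails cannot replace (D). Take the same design with independent symmetric $\pm1$ errors, $w\ge\max\{3,\sqrt m\}$ and $b\ge32w$. We show after the proof of Theorem 4.3 that at least $p/6$ groups are selected, with probability tending to one as $p\to\infty$. Hence (6) cannot be derived from (RE) and bounds on $\|X_h^\top\epsilon\|$ alone.

## 5. Proofs

*Proof of Proposition 2.1.* Let $\rho=Y-A\theta$. The vector $\theta$ is optimal if and only if, for every $h$, $A_h^\top\rho$ is the sum of a subgradient of $w_h\|\cdot\|$ at $\theta_h$ and a maximizer of $\langle\cdot,\theta_h\rangle$ over $D_h$.

For $\theta_h=0$, this says that $g_h(\rho)\le0$. For $\theta_h\ne0$, the characterization of the projection on $D_h$ shows that it says $u_h(\rho)=w_h\theta_h/\|\theta_h\|$. Thus an optimal $\theta$ has $\rho\in C$ and $Y-\rho=\sum_ht_h\nabla g_h(\rho)$, where $t_h=\|\theta_h\|/w_h$ vanishes unless $g_h(\rho)=0$. This sum is normal to $C$ at $\rho$, so $\rho=r(Y)$ and $t\in T(Y)$. Conversely, each $t\in T(Y)$ gives a vector satisfying these conditions.

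The objective is coercive, so $T(Y)$ is a non-empty polyhedron in the orthant and has a vertex. At a vertex the gradients with $t_h>0$ are linearly independent. Since $X_h\hat\beta_h=t_h\nabla g_h(r)$, the remaining claims follow. □

*Proof of Theorem 3.1.* Put
$$v_h=\max\{w_h/\sigma,\sqrt{m_h},\sqrt L\},\qquad c_h=\sqrt n\,b_h/w_h.$$
By Proposition 2.1, some solution satisfies (4) exactly when $Y$ belongs to the closed set
$$F=\Big\{y:\ \sum_hv_h|t_h-c_h|\le B\text{ for some }t\in T(y)\Big\}.$$

Let $\psi=-\nabla\log f$. Condition (D) gives
$$f(y+z)\ge f(y)\exp\{-\langle\psi(y),z\rangle-\|z\|^2/(2\sigma^2)\}.$$
Suppose that $z(\cdot)$ is Lipschitz and that $y\mapsto y+z(y)$ is injective on a Borel set $F'$. The area formula (Evans and Gariepy, 1992, Section 3.3) and $\int f=1$ then yield
$$\mathbb E\Big[1_{F'}(Y)\exp\Big\{-\langle\psi,z\rangle-\frac{\|z\|^2}{2\sigma^2}\Big\}\,|\det(I+Dz)|\Big]\le1. \tag{7}$$
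We use the matrices $J,M_h,S_h,\Pi$ of Lemma 6.1. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, we also have
$$\det(I+E)\ge\exp\{\operatorname{tr}E-\|E\|_F^2\}\quad\text{for symmetric $E$ with }\|E\|\le\tfrac12. \tag{8}$$

*Step 1: one group at a time.* Define
$$\xi_h(y)=\langle\psi(y),\nabla g_h(r(y))\rangle-\operatorname{tr}M_h .$$
For $|\tau|\le1/2$, take $z=-\tau\nabla g_h\circ r$. This map is $\frac12$-Lipschitz, so (7) applies with $F'=\mathbb R^n$. By Lemma 6.1(a), (c) and (8),
$$\det(I-\tau M_h)\ge\exp\{-\tau\operatorname{tr}M_h-\tau^2m_h\}.$$
Together with (3), this gives
$$\mathbb Ee^{\tau\xi_h}\le\exp\{\tau^2(w_h^2/(2\sigma^2)+m_h)\}\le\exp\{\tfrac32\tau^2v_h^2\}.$$
Taking $\tau=\pm\sqrt L/(2v_h)$, we get $\mathbb P(|\xi_h|>\frac{11}4v_h\sqrt L)\le2e^{-L}$. Hence the set
$$G=\{y:|\xi_h(y)|\le\tfrac{11}4v_h\sqrt L\text{ for all }h\}$$
has probability at least $1-e^{-x}$.

*Step 2: the dilation is injective on $F$.* Let $\eta=\min\{1,\sqrt L/(2B)\}$, and define
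$$z(y)=\eta\Big(y-r(y)-\sum_hc_h\nabla g_h(r(y))\Big),\qquad\Psi(y)=y+z(y).$$
These maps are Lipschitz and involve no choice of a solution. For $y\in F$ and a corresponding $t$,
$$z(y)=\eta\sum_h(t_h-c_h)\nabla g_h(r),\qquad\eta\sum_h|t_h-c_h|\le\frac{\eta B}{\sqrt L}\le\frac12. \tag{9}$$

Take $y,y'\in F$, with projections $r,r'$ and corresponding $t,t'$. Set
$$\Delta_h=g_h(r')-g_h(r)-\langle\nabla g_h(r),r'-r\rangle,$$
and define $\Delta_h'$ by exchanging $r$ and $r'$. Both numbers lie in $[0,\frac12\|r-r'\|^2]$, and their sum is $\langle\nabla g_h(r)-\nabla g_h(r'),r-r'\rangle$.

If $t_h>0$, then $g_h(r)=0\ge g_h(r')$. Therefore $t_h\langle\nabla g_h(r),r-r'\rangle\ge t_h\Delta_h$, and likewise with the two points exchanged. Since $\Psi(y)=r+\sum_h\{(1+\eta)t_h-\eta c_h\}\nabla g_h(r)$, we obtain
$$\begin{aligned}\langle\Psi(y)-\Psi(y'),r-r'\rangle&\ge\|r-r'\|^2+\eta\sum_h\{(t_h-c_h)\Delta_h+(t'_h-c_h)\Delta'_h\}\\&\ge\tfrac12\|r-r'\|^2,\end{aligned}$$
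where the last step uses (9). So $\Psi(y)=\Psi(y')$ forces $r=r'$. The definition of $z$ then gives $(1+\eta)(y-y')=0$.

*Step 3: the dilation expands volume.* For almost every $y\in F$,
$$I+Dz=(1+\eta)I-\eta J-\eta\sum_hc_hM_h.$$
Put $E=\sum_h(t_h-c_h)S_h$. Lemma 6.1(a) and (9) give $E\Pi=0$, $\|\eta E\|\le1/2$ and $\|E\|_F\le B$. By Lemma 6.1(b),
$$(1+\eta)I-\eta J-\eta\sum_hc_hS_h\ \succeq\ I+\eta\Pi+\eta E\ \succ\ 0.$$
Lemma 6.1(c), the bound $\operatorname{rank}\Pi\ge N(y)$ and (8) now show that
$$\det(I+Dz)\ge(1+\eta)^{N(y)}\exp\{\eta\operatorname{tr}E-\eta^2B^2\}.$$

*Step 4: conclusion.* On $F\cap G$ we have $\|z\|\le\eta\sigma B$ and
$$-\langle\psi,z\rangle+\eta\operatorname{tr}E=-\eta\sum_h(t_h-c_h)\xi_h\ge-\tfrac{11}4\eta B\sqrt L.$$
Also $\log(1+\eta)\ge\eta\log2$ and $\frac32\eta B^2\le\frac34B\sqrt L$. Therefore the integrand in (7), with $F'=F\cap G$, is on that set at least
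$$\exp\{\eta(N\log2-\tfrac72B\sqrt L)\}.$$
If $N>8B\sqrt L+2x$, the exponent is at least $\eta(2B\sqrt L+x)\ge x$. Thus
$$\mathbb P\big(Y\in F\cap G,\ N(Y)>8B\sqrt L+2x\big)\le e^{-x}.$$
Step 1 and Proposition 2.1 complete the proof. □

*Proof of Proposition 4.1.* (i) For non-empty $H\subseteq\mathcal H$, consider the polynomial map $r\mapsto(r^\top K_hr)_{h\in H}$. By Sard's theorem, for almost every weight vector, $(\lambda_h^2)_{h\in H}$ is a regular value for every $H$. By homogeneity, so is $(w_h^2)_{h\in H}$ for every $\lambda>0$. Hence the vectors $K_hr$, $h\in\mathcal E(y)$, are always linearly independent, and Proposition 2.1 applies.

(ii) Suppose that the solution at $y$ is not unique and that $N(y)\le k$. Choose $H\subset\mathcal E(y)$ such that the $K_hr$, $h\in H$, form a basis of the active gradients. By Proposition 2.1 there is $h_1\in\mathcal E(y)\setminus H$. For some $a,c\in\mathbb R^H$,
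$$\Big(K_{h_1}-\sum_{h\in H}c_hK_h\Big)r=0,\qquad y=r+\sum_{h\in H}a_hK_hr.$$
For fixed $(a,c)$, condition (U($k$)) confines $r$ to a subspace of dimension less than $n-2k$. The triples $(a,c,r)$ satisfying the first equation therefore form a semialgebraic set of dimension less than $n$. The same is true of its image under the second equation (Bochnak et al., 1998, Section 2.8). There are finitely many pairs $(H,h_1)$, so all such $y$ lie in a null set. For the last claim, note that $N(y)=p$ already implies uniqueness.

(iii) For $c\ne0$, the matrix $K=\sum_hc_hK_h$ has $\|K\|_F^2\ge2p^2\|c\|^2$ and $\|K\|^2\le p\|c\|^2$. Its rank is therefore at least $2p$. □

*Proof of Theorem 4.2.* We have $\mathbb E\|A_h^\top\epsilon\|\le\sigma\sqrt{m_h}$. By Gaussian concentration, the event $\mathcal A=\{2\|A_h^\top\epsilon\|\le w_h\text{ for all }h\}$ has probability at least $1-pe^{-L}\ge1-e^{-x}$. Also, all $\gamma_h$ equal one.

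Write $\zeta=\hat\theta-\theta^0$. On $\mathcal A$, comparing the objective at $\hat\theta$ and $\theta^0$ gives
$$\|A\zeta\|^2+2\sum_hw_h\|\hat\theta_h\|\le\sum_hw_h\|\zeta_h\|+2\sum_hw_h\|\theta_h^0\|. \tag{10}$$
Hence $\sum_hw_h\|\hat\theta_h\|\le3\sum_hw_h\|\theta^0_h\|$. Theorem 3.1 with $b_h=0$ and $B=3\sum_hw_h\|\theta_h^0\|/(\sigma w_{\min})$ gives (5).

By the triangle inequality, (10) also implies
$$\|A\zeta\|^2+\sum_hw_h\|\zeta_h\|\le4\sum_{h\in\mathcal H_0}w_h\|\zeta_h\|.$$
So $\zeta$ lies in the cone of (RE). With $V^2=\sum_{h\in\mathcal H_0}w_h^2$,
$$\sum_hw_h\|\zeta_h\|\le\frac{4V}\kappa\|A\zeta\|-\|A\zeta\|^2\le\frac{4V^2}{\kappa^2}.$$
Theorem 3.1 with $b_h=\|\beta_h^0\|$ and $B=4V^2/(\kappa^2\sigma w_{\min})$ gives (6). □

*Proof of Theorem 4.3.* We may take $\sigma=1$.

*The design.* Split $\mathcal H_0$ into $s/2$ pairs. Attach to each pair its own cluster of $q=\lfloor2p/s\rfloor-2\ge p/s$ groups outside $\mathcal H_0$. Choose orthonormal vectors $e_{h,i}$, for $h\in\mathcal H$ and $i\le m$, together with one further vector $e_*$ for each cluster.

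The columns of $A_h$ are $e_{h,1},\dots,e_{h,m}$, with one exception. If $j$ belongs to the cluster of the pair $\{h,h'\}$, the first column of $A_j$ is
$$\tfrac23(e_{h,1}+e_{h',1})+\delta(e_*+e_{j,1}),\qquad\delta=1/\sqrt{18}.$$
Each group is orthonormal, and so is $A_{\mathcal H_0}$.

Let $y=A\theta$, and write its coordinates in the chosen vectors. Within a cluster,
$$\theta_{j,1}=\sqrt{18}\,y_{j,1},\qquad\theta_{h,1}=y_{h,1}-\sqrt8\,y_*.$$
Thus $\theta_{h,1}^2\le9(y_{h,1}^2+y_*^2)$, and similarly for $h'$. All other coordinates of $\theta$ equal those of $y$. Hence $\|\theta\|^2\le18\|A\theta\|^2$.

*Optimality conditions.* Fix a cluster and its pair. Write $(\epsilon_j,\epsilon_j')\in\mathbb R\times\mathbb R^{m-1}$ for the noise coordinates along $e_{j,1},\dots,e_{j,m}$, and $\epsilon_*$ for the coordinate along $e_*$. Put
$$Z=\sum_{j\text{ in the cluster}}\hat\theta_{j,1},\qquad M=\tfrac23(r_{h,1}+r_{h',1})+\delta(\epsilon_*-\delta Z). \tag{11}$$
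Then
$$A_j^\top r=(M+\delta\epsilon_j,\epsilon_j')-(\delta^2\hat\theta_{j,1},\hat\theta_{j,2},\dots,\hat\theta_{j,m}).$$
If $\hat\theta_j=0$, this vector has norm at most $w$. Otherwise it equals $w\hat\theta_j/\|\hat\theta_j\|$, and taking the inner product with $\hat\theta_j/\|\hat\theta_j\|$ gives
$$\|(M+\delta\epsilon_j,\epsilon'_j)\|\ge w+\delta^2\|\hat\theta_j\|.$$
Consequently,
$$j\in\hat{\mathcal H}\iff\|(M+\delta\epsilon_j,\epsilon_j')\|>w. \tag{12}$$

Define $W_j(a)=\|((a+\delta\epsilon_j)_+,\epsilon_j')\|$. It is non-decreasing in $a$ and 1-Lipschitz in the noise. Since $\hat\theta_{j,1}>0$ forces $M+\delta\epsilon_j>0$,
$$Z\le18\sum_j(W_j(M)-w)_+. \tag{13}$$
Finally, for a true group $h$, the vector $A_h^\top r$ is the projection of $(b+\epsilon_h-\frac23Z,\epsilon_h')$ on the ball of radius $w$.

Let $k=c_1\bar w\sqrt{\log p}$ and $\pi=k/q$, where the universal constant $c_1\le1$ is chosen below. For large $p$ we have $\pi\le p^{-1/3}$, and $k\ge c_1\log p$ is large. We show that at least $k/2$ groups of the cluster are selected, with probability at least $7/8$.

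*Case 1: $\mathbb P(W_j(0)>w)\ge\pi$.* If $M\ge0$, every $j$ with $W_j(0)>w$ is selected, by (12). If $M<0$, the same is true with $\epsilon_j$ replaced by $-\epsilon_j$ in $W_j(0)$. Both counts are binomial with mean at least $k$. By Chebyshev's inequality, both are at least $k/2$ with probability at least $1-8/k$.

*Case 2: $\mathbb P(W_j(0)>w)<\pi$.* The function $a\mapsto\mathbb P(W_j(a)>w)$ is continuous and is at least $1/2$ at $a=w$. Choose $a\in(0,w)$ at which it equals $\pi$. Put $\rho=\sqrt{a^2+m-1}$, so that $\mathbb EW_j(a)\le\rho+1$.

For $u\ge0$, the independent events $\delta\epsilon_j>u$ and $\|\epsilon_j'\|\ge\sqrt{m-1}+u$ together imply $W_j(a)>\rho+u$. When $m=1$, the first event suffices. By Lemma 6.2(b) and the Gaussian lower tail bound,
$$\mathbb P(W_j(a)>\rho+u)\ge e^{-C'(1+u^2)}$$
for a universal $C'$. Since $\pi\le p^{-1/3}$, there is a universal $c_2\in(0,1]$ such that, for large $p$,
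$$w\ge\rho+1+c_2\sqrt{\log p}.$$
In particular, $w\ge\sqrt m$ and $w\ge c_2\bar w$. Lemma 6.2(a) gives
$$\mathbb E\sum_j(W_j(a)-w)_+\le\frac{k}{c_2\sqrt{\log p}}\le\frac{c_1w}{c_2^2}.$$

Take $c_1=c_2^2/360$. By the Markov and Chebyshev inequalities, the following hold together with probability at least $0.93-o(1)\ge7/8$:

- $\sum_j(W_j(a)-w)_+\le w/18$;
- $W_j(a)>w$ for at least $k/2$ indices $j$;
- $|\epsilon_*|,|\epsilon_h|,|\epsilon_{h'}|\le w/3$ and $\|\epsilon_h'\|,\|\epsilon_{h'}'\|\le10w$.

On this event, suppose that $M<a$. Then (13) gives $Z\le w$, so $b+\epsilon_h-\frac23Z\ge31w$. It follows that $r_{h,1}\ge0.9w$, and likewise $r_{h',1}\ge0.9w$. By (11),
$$M\ge1.2w-\delta w/3-w/18>w>a,$$
a contradiction. Hence $M\ge a$, and (12) shows that at least $k/2$ groups are selected.

In both cases, Markov's inequality shows that at least half of the $s/2$ clusters succeed, with probability at least $3/4$. Then at least $sk/8$ false groups are selected. □

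*Proof of Remark 4 after Theorem 4.3.* Suppose that no group of a cluster is selected. Then $Z=0$, and as above $M\ge1.2w-\delta$. Since $w\ge3$, this gives $M+\delta\epsilon_j>w$ for every $j$, contradicting (12). So some $j$ is selected.

All the $\|\epsilon_j'\|$ are equal, so (12) shows that every group of the cluster with the same sign $\epsilon_j$ is selected. Since $q\ge\sqrt p$, Hoeffding's inequality shows that each sign occurs at least $q/3$ times in every cluster, with probability tending to one. The total is then at least $sq/6\ge p/6$. □

## 6. Appendix

**Lemma 6.1.** *In the settings of Section 2, for almost every $y$ the maps $r$ and $\nabla g_h\circ r$ have Jacobians $J$ and $M_h$ at $y$, and $J$ is symmetric with $0\preceq J\preceq I$. Let $\Pi$ be the orthogonal projection on $\ker J$. There are symmetric matrices $S_h$ with the following properties.*

*(a) $0\preceq S_h\preceq I-\Pi$, $\operatorname{tr}S_h=\operatorname{tr}M_h$ and $\|S_h\|_F^2\le m_h$.*

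*(b) $\operatorname{rank}\Pi\ge N(y)$, and $J+\sum_ht_hS_h\preceq I-\Pi$ for every $t\in T(y)$.*

*(c) For real numbers $\alpha,\alpha',a_h$,*
$$\det\Big(\alpha I+\alpha'J+\sum_ha_hM_h\Big)\ge\det\Big(\alpha I+\alpha'J+\sum_ha_hS_h\Big)$$
*whenever the matrix on the right is positive definite.*

*Proof.* The maps are Lipschitz, and $r$ is the 1-Lipschitz gradient of a convex function. This gives the first assertion.

Since $\nabla g_h$ is Lipschitz, $M_h$ vanishes on $\ker J$. Hence $M_h=G_hJ$ with $G_h=M_hJ^+$, where $J^+$ is the pseudoinverse. Let $S_h$ be the symmetric part of $J^{1/2}G_hJ^{1/2}$. Then $S_h\Pi=0$, $\operatorname{tr}S_h=\operatorname{tr}M_h$, and
$$(J^{1/2}v)^\top S_h(J^{1/2}v)=\langle M_hv,Jv\rangle\quad\text{for all }v. \tag{14}$$

(a) By (3), the right side of (14) lies between $0$ and $(Jv)^\top K_h(Jv)$. Thus
$$0\preceq S_h\preceq J^{1/2}K_hJ^{1/2}\preceq I-\Pi,$$
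and $\|S_h\|_F^2\le\operatorname{tr}S_h\le\operatorname{tr}K_h$.

(b) For $h\in\mathcal E(y)$, the function $g_h\circ r$ is maximal at $y$. Its gradient $J\nabla g_h(r)$ therefore vanishes, which gives the rank bound.

Fix $v$ and $t\in T(y)$, and let $r_a=r(y+av)$. The function $a'\mapsto\langle y+av-r_a,r_{a'}\rangle$ is maximal at $a'=a$. So $\langle y+av-r_a,\dot r_a\rangle=0$ for almost every $a$. Hence, for $u>0$,
$$0\ge\sum_ht_h\{g_h(r_u)-g_h(r_0)\}=\int_0^u\Big\langle\sum_ht_h\nabla g_h(r_a)-(y+av-r_a),\ \dot r_a\Big\rangle da.$$
The first argument of the inner product equals $a(\sum_ht_hM_hv+Jv-v)+o(a)$. Moreover $\|\dot r_a\|\le\|v\|$, and integration by parts gives $\int_0^ua\,\dot r_a\,da=\frac12u^2Jv+o(u^2)$. Dividing by $u^2/2$ and letting $u\to0$, we obtain
$$\|Jv\|^2+\sum_ht_h\langle M_hv,Jv\rangle\le\langle v,Jv\rangle.$$
By (14), this is the stated matrix inequality.

(c) By Sylvester's identity, the determinant on the left equals that of
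$$Q=\alpha I+\alpha'J+\sum_ha_hJ^{1/2}G_hJ^{1/2}.$$
The symmetric part $S$ of $Q$ is the matrix on the right. If $S\succ0$, then $Q=S^{1/2}(I+R)S^{1/2}$ with $R$ skew-symmetric, and $\det(I+R)\ge1$. □

**Lemma 6.2.** *(a) If $W$ is a 1-Lipschitz function of a standard Gaussian vector, then $(w-\mathbb EW)\,\mathbb E(W-w)_+\le\mathbb P(W>w)$ for every $w$.*

*(b) For a universal constant $C_0$, $\mathbb P(\chi_k\ge\sqrt k+u)\ge e^{-C_0(1+u^2)}$ for all $k\ge1$ and $u\ge0$.*

*Proof.* (a) The left side is at most $\operatorname{Cov}(W,(W-w)_+)$. We follow Bobkov et al. (2001). For Lipschitz functions $\phi_1,\phi_2$ and independent standard Gaussian vectors $\mathsf g,\mathsf g'$, the Gaussian covariance representation states that
$$\operatorname{Cov}(\phi_1(\mathsf g),\phi_2(\mathsf g))=\int_0^1\mathbb E\big\langle\nabla\phi_1(a\mathsf g+\sqrt{1-a^2}\,\mathsf g'),\nabla\phi_2(\mathsf g)\big\rangle\,da.$$
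Here the two gradients have norms at most $1$ and $1_{\{W>w\}}$ almost everywhere, which proves (a).

(b) By Stirling's formula, the density of $\chi_k$ at $\sqrt k$ is at least a universal $c_0>0$. At $a\ge\sqrt k$, its logarithmic derivative is
$$(k-1)/a-a\ge-2(a-\sqrt k)-1.$$
The density at $\sqrt k+v$ is therefore at least $c_0e^{-v^2-v}$ for $v\ge0$. Integrate over $v\in[u,u+1]$. □
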